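# The Price of Reuse: Dynamics Aggregation Costs a Fourth Root of the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we determine the optimal horizon dependence in the dynamics aggregation framework of Lee and Oh (2024). There, an MDP is assembled from copies of $N$ aggregated subMDPs with $d$-dimensional linear transitions, and the stated regret under exact aggregation is $\tilde O(d^{3/2}H^2\sqrt{NK})$ over $K$ episodes of length $H$. In tabular and linear MDPs, variance-aware methods reduce $H^2$ to $H^{3/2}$. We prove that this is impossible when subMDPs are reused: with two actions and polynomially many states, every algorithm incurs regret $\Omega(H^{7/4}\sqrt{dNK})$. With time-homogeneous transitions and total reward at most one, the lower bound is $\Omega(H^{1/4}\sqrt{dNK})$, which rules out horizon-free learning. For a known initial distribution, we match both bounds up to logarithmic factors and an additive lower-order term. The matching bounds extend to exponentially large state spaces, where they also identify the optimal power of $\log S$.

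## 1 Introduction

Many large decision problems consist of a few components that occur repeatedly. Lee and Oh (2024) model this by *dynamics aggregation*. The state space is partitioned into subMDPs, and each is mapped to one of $N$ aggregated subMDPs, which we call *templates*. Each template has a linear transition model, so data collected in one copy can be used in all the others.

Their regret bound grows as $H^2\sqrt K$, as did the bound of Jin et al. (2020) for linear MDPs. For linear MDPs, weighting each sample by the inverse variance of the next-state value later gave the optimal $H^{3/2}\sqrt K$ (Agarwal et al., 2023; He et al., 2023). It is natural to expect the same improvement here. However, different copies of a template are connected to different parts of the MDP, so one sample can have low variance for one copy and high variance for another. This raises our first question:

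**Q1**: *Can an agent obtain the full benefit of reuse while keeping the horizon dependence of a linear MDP?*

We show in Section 4 that it cannot. The obstruction is statistical and persists for arbitrarily large $K$. Our lower bound lies strictly between the two familiar rates, which leads to the second question:

**Q2**: *What is the exact price of reuse?*

We show in Sections 5 and 6 that the lower bound is tight. Our contributions are as follows, where $S$ is the number of states and $\lambda=\min\{\log_2S,H\}$.

- For inhomogeneous transitions and rewards in $[0,1]$, we prove a lower bound of order $H^{7/4}\lambda^{1/4}\sqrt{dNK}$ (Theorem 1). The lower bounds inherited from tabular and linear MDPs grow only as $H^{3/2}$.
- For homogeneous transitions and total reward at most one, we prove a lower bound of order $H^{1/4}\lambda^{1/2}\sqrt{dNK}$. The factor $H^{1/4}$ appears with four templates of dimension seven (Corollary 2).
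- We match both bounds for large $K$, up to a factor $\sqrt{\log(AHK)}$, where $A$ is the number of actions (Theorem 2 and Corollary 3). The main tool is a regression with separate weights for each outcome of a template, together with an inequality for its variance (Lemma 1).

## 2 Related Work

**Reinforcement Learning with Linear Function Approximation.** The optimal horizon exponent is $3/2$ for inhomogeneous tabular MDPs (Azar et al., 2017; Domingues et al., 2021), linear mixture MDPs (Zhou et al., 2021), and linear MDPs (Agarwal et al., 2023; He et al., 2023). Our construction takes from Zhou et al. (2021) a chain of rounds, each with a small chance of absorption in a rewarding state. The new ingredient is a template whose copies depend on different rare outcomes.

**Horizon-Free Regret.** With homogeneous transitions and bounded total reward, polylogarithmic dependence on $H$ is attainable in tabular MDPs (Zhang et al., 2021), linear mixture MDPs (Zhou and Gu, 2022), and linear MDPs (Zhang et al., 2024). The last work is the closest to ours. It observes that different value functions require different regression weights, and overcomes this by bounding the variation of $V_h^*$ over $h$. We show that under reuse this conflict has an unavoidable cost. The general bound of Wang et al. (2024) depends on the entropy of the model class, which here grows with the template size. Ji et al. (2023) show that adversarial rewards force a dependence on $H$ when $S$ is unrestricted. Our rewards are fixed and known.

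**Hierarchical Reinforcement Learning.** Wen et al. (2020) bound the regret for equivalent tabular subMDPs, and Lee and Oh (2024) extend their model to linear templates. Shared tabular or exogenous dynamics are also studied by Asadi et al. (2019), Wan et al. (2024), and Jonsson et al. (2026).

**Algorithmic Tools.** We use policy elimination with a preliminary model (Zhang et al., 2022), likelihood confidence sets (Liu et al., 2023), reference value functions (Zhang et al., 2020), doubly robust correction (Jiang and Li, 2016), and a design in the spirit of Kiefer and Wolfowitz (1960).

## 3 Problem Setting

### 3.1 Notations

Let $[n]=\{1,\dots,n\}$ and $\mathrm{Hel}^2(P,Q)=\sum_i(\sqrt{P(i)}-\sqrt{Q(i)})^2$. The symbols $c_0,C,C_0,C_1,C_2$ denote positive absolute constants, and $C$ may change between occurrences. We put $\iota=\log(AHK)$. We write $O^*(y)$ for a quantity of absolute value at most $(dNMH\iota)^Cy$, where $M$ is the template size defined below.

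### 3.2 Episodic MDPs with Dynamics Aggregation

We consider finite MDPs with $S,A,H,K\ge2$ and known rewards in $[0,1]$. The states are partitioned into sets $\mathcal S^i$. The exit set $\mathcal E^i$ consists of the states outside $\mathcal S^i$ that can be reached from it in one step.

**Definition 1** (Exact linear dynamics aggregation; Lee and Oh, 2024). There are $N$ templates, each with at most $M$ internal and exit states, which we identify with *labels* in $[M]$. Each subMDP $i$ has a known template $n(i)$ and a known injection $\psi^i:\mathcal S^i\cup\mathcal E^i\to[M]$. For $x=(h,s,a)$ with $s\in\mathcal S^i$, the label $z=\psi^i(s')$ of the next state has law
$$p_x(z)=\phi_x^\top\mu_{g(x)}(z).$$
The known feature $\phi_x\in\mathbb R^d$ and the step-$h$ reward depend only on $(n(i),\psi^i(s),a)$. The vectors $\mu_g(z)$ are unknown. The *group* $g(x)$ is $(h,n(i))$ in the *inhomogeneous* case and $n(i)$ in the *homogeneous* case.

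We write $s'=f(s,z)$. Labels without a preimage have probability zero, and a function evaluated at an undefined $f(s,z)$ is read as zero. Our upper bound uses only that $z$ is observed and $f$ is known. By passing to a quotient, it also covers many-to-one maps, provided merged states lie in a common subMDP $j$ and have the same image under $\psi^j$.

Let $B$ be a known bound on the total reward along every path $s_{h+1}=f(s_h,z_h)$, started at any state and step. The choice $B=H$ is always valid. Initial states are drawn independently from a known distribution, which may be a point mass. With the usual value functions,
$$\mathrm{Regret}(K)=\sum_{k=1}^K(V_1^*-V_1^{\pi_k})(s_{k,1}).$$
Our bounds are expressed through
$$\Gamma(\lambda)=\begin{cases}dNH^{3/2}\lambda^{1/2}&\text{(inhomogeneous)},\\ dNH^{1/2}\lambda&\text{(homogeneous)}.\end{cases}$$

## 4 Limitations of Dynamics Aggregation

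**Theorem 1** (Regret lower bound). *Let $d\ge7$, $N\ge4$, $B\in(0,H]$, and let $b$ be an integer with $1\le b\le H/12$. In either case of Definition 1, and for every $K$, there is a family of MDPs differing only in $\mu$, with*
$$A=2,\qquad S\le dNH^32^b,\qquad M\le(d+2b)\sqrt H,$$
*such that every algorithm satisfies, on some member of the family,*
$$\mathbb E\,\mathrm{Regret}(K)\ge c_0B\min\{K,\sqrt{\Gamma(b)K}\}.$$

The proof is in Appendix A. The instances satisfy the norm assumptions of Lee and Oh. The theorem also applies to their adversarial initial states, since an adversary can sample from our initial distribution. Taking $b=1$ gives two consequences.

**Corollary 1** (No $H^{3/2}$ rate). *In the inhomogeneous case with $B=H\geq 12$ and $K\ge dNH^{3/2}$, regret $\Omega(H^{7/4}\sqrt{dNK})$ is unavoidable, even with $S\le2dNH^3$.*

**Corollary 2** (No horizon-free rate). *In the homogeneous case with $B=1$, $H\ge12$ and $K\ge\sqrt H$, regret $\Omega(H^{1/4}\sqrt K)$ is unavoidable, even with $d=7$, $N=4$, $A=2$ and $S\le56H^3$. Hence no bound of the form $\mathrm{poly}(d,N,A,\log(SHK))\sqrt K$ holds.*

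Informally, an episode consists of $t\asymp H$ lotteries at one of $J=\sqrt t$ locations, and all locations share a template. The exits that win at location $v$ have probability about $1/t$ there, but about $1/J$ at a typical other location.

Perturbing these exits by $\epsilon$ gives information $\epsilon^2t$ per sample at $v$, which receives a $1/J$ fraction of the samples. It gives about $\epsilon^2J$ per sample elsewhere. The average is $\epsilon^2\sqrt t$, compared with $\epsilon^2t$ if all copies were connected in the same way. A perturbation larger by a factor $t^{1/4}$ can therefore remain hidden. Placing the locations on a three-dimensional torus realizes this with seven features.

## 5 Algorithm: Label-Weighted Elimination

We rescale rewards so that $B=1$. Let $D$ be $d$ times the number of groups, so that $D=dNH$ or $D=dN$. Let $V^\pi$ denote the value of $\pi$ averaged over the initial state.

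For each template, choose among its features a basis of their span of maximal volume (Awerbuch and Kleinberg, 2008). In these coordinates, padded with zeros, Cramer's rule gives $\phi_x\in[-1,1]^d$, and the entries of $\mu$ are probabilities. Let $\Theta\subseteq[0,1]^{DM}$ be the compact set of parameters for which every $p_x$ is a distribution on the labels where $f(s,\cdot)$ is defined.

Instead of choosing regression weights for each value function, we choose them for each label.

**Definition 2** (Label-wise Gram matrices). Given $m\ge1$, masses $\xi(x)\ge0$, strictly positive distributions $w_x$ on $[M]$, and vectors $u_x\in[-1,1]^M$, define
$$\Lambda_g=\frac{I}{m^2}+\sum_{x:g(x)=g}\xi(x)\phi_x\phi_x^\top,\qquad \Lambda_{g,z}=\frac{MI}{m^2}+\sum_{x:g(x)=g}\frac{\xi(x)}{w_x(z)}\phi_x\phi_x^\top.$$
With $g=g(x)$, put
$$\ell(x)=\phi_x^\top\Lambda_g^{-1}\phi_x,\qquad \chi(x)=\frac{\ell(x)}2+\sum_z\frac{\phi_x^\top\Lambda_{g,z}^{-1}\Lambda_g\Lambda_{g,z}^{-1}\phi_x}{2w_x(z)},$$
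$$v(x)=\sum_zu_x(z)^2\,\phi_x^\top\Lambda_{g,z}^{-1}\phi_x,\qquad \sigma_x^2=\sum_zw_x(z)u_x(z)^2.$$

**Lemma 1** (Variance under reuse). *We have $v(x)\le\sigma_x\chi(x)$ for all $x$, and $\sum_x\xi(x)\chi(x)\le D$.*

Here $v(x)$ controls the variance of our estimator, and $\chi$ does not depend on the targets $u_x$. Analyses with a single target obtain a factor $\sigma_x^2$. Lemma 1 allows a different target at every $x$ and gives $\sigma_x$. This loss is the source of $H^{1/4}$.

**Algorithm 1.** Start with the set $\Pi$ of all deterministic Markov policies. For $m=m_0,2m_0,4m_0,\dots$, run the following phase of $2m$ episodes, stopping after $K$ episodes in total. The parameters are
$$m_0=\lceil(dNMH\iota)^{C_0}\rceil,\quad \alpha=\frac{(dNMH\iota)^{C_1}}{\sqrt m},\quad \varepsilon_m=C_2\sqrt{\frac{\Gamma(\lambda)\iota}{m}},\quad R=m^{1/6}.$$

1. **Pilot.** Run the procedure of Lemma B.1 on $\Pi$ for $m$ episodes, obtaining $\tilde\mu\in\Theta$. A tilde marks quantities in this model, and $\nu^\pi(x)$ is the probability that $\pi$ visits $x$ in it. Remove every $\pi$ with $\tilde V^\pi<\max_{\pi'\in\Pi}\tilde V^{\pi'}-2\alpha$.

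2. **Reference.** Choose $W_h:\mathcal S\to[0,1]$, with $W_{H+1}=0$, to minimize $\max_{\pi\in\Pi}\tilde{\mathbb E}^\pi\sum_h|W_h-\tilde V_h^\pi|(s_h)$. Set
$$u_x(z)=W_{h+1}(f(s,z))-\langle\tilde p_x,W_{h+1}(f(s,\cdot))\rangle,\qquad w_x(z)=\Big(1-\frac1H\Big)\tilde p_x(z)+\frac1{HM}.$$

3. **Design.** Choose a distribution $\gamma$ on $\Pi$ and weights $\omega(x)\in[0,1]$ such that, with $\xi=\nu^\gamma\omega$ in Definition 2,
$$\omega(x)=\frac R{\max\{R,\ell(x)\}},\qquad \max_{\pi\in\Pi}\sum_x\nu^\pi(x)\omega(x)\chi(x)\le D.\tag{1}$$
Call $x$ *regular* if $\ell(x)\le R$.

4. **Correction.** For regular $x$ and $g=g(x)$, let
$$c_x(x',z)=\mathbb 1\{g(x')=g\}\,\frac{u_x(z)\,\omega(x')}{w_{x'}(z)}\,\phi_x^\top\Lambda_{g,z}^{-1}\phi_{x'}.$$
For an episode $(x_h,z_h)_{h\le H}$, let
$$Y_x=\sum_h\big[c_x(x_h,z_h)-\langle\tilde p_{x_h},c_x(x_h,\cdot)\rangle\big].$$
Play $m$ episodes with policies drawn independently from $\gamma$, and let $\bar Y_x$ be the sample mean of $Y_x$.

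5. **Elimination.** Set $\hat V^\pi=\tilde V^\pi+\sum_{x\text{ regular}}\nu^\pi(x)\bar Y_x$. Remove every $\pi$ with $\hat V^\pi<\max_{\pi'\in\Pi}\hat V^{\pi'}-2\varepsilon_m$.

## 6 Regret Analysis

**Theorem 2** (Regret upper bound). *Let $\lambda=\min\{\log_2S,H\}$. For suitable absolute constants, in either case of Definition 1, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Regret}(K)\le CB\sqrt{\Gamma(\lambda)K\iota}+B(dNMH\iota)^C.$$

**Corollary 3** (Minimax regret). *Let $d\ge7$, $N\ge4$, $H\ge12$, $B\le H$, $S\ge(dNH^3)^2$, $M\ge(d+2\lambda)\sqrt H$ and $K\ge(dNMH\iota)^C$. Over instances with at most $S$ states and template size at most $M$, the minimax expected regret is $\Omega(B\sqrt{\Gamma(\lambda)K})$ and $O(B\sqrt{\Gamma(\lambda)K\iota})$.*

*Proof.* Apply Theorem 1 with $b=\min\{\lfloor\frac12\log_2S\rfloor,\lfloor H/12\rfloor\}\in[\lambda/24,\lambda]$, duplicating actions if necessary. The condition on $K$ absorbs the additive term in Theorem 2. ∎

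**Discussion of Theorem 2.** For polynomially many states and actions, $B=H$ and $T=KH$, the inhomogeneous leading term is $\tilde O(H^{5/4}\sqrt{dNT})$. It is smaller than the bound $\tilde O(d^{3/2}H^{3/2}\sqrt{NT})$ of Lee and Oh by a factor $dH^{1/4}$, and no further polynomial improvement is possible. If $\log S=H^a$ with $0<a\le1$, the coefficient of $\sqrt{dNK}$ becomes $H^{(7+a)/4}$.

The upper bound has three limitations. The algorithm is computationally inefficient. It assumes a known initial distribution, whereas Lee and Oh allow adversarial initial states. Finally, its additive term is a high-degree polynomial involving $M$, although it does not depend on $S$ or on the number of copies.

## 7 Conclusion

We showed that reusing linear subMDPs costs a factor $H^{1/4}$ relative to the horizon dependence of linear MDPs, and that this factor is sharp for state spaces of polynomial size. It remains open whether the same rates can be attained efficiently, or without an additive dependence on the template size.

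## Appendix A. Proof of Theorem 1

### A.1 The template

For an integer $q\ge1$, put $J=q^3$ and $t=J^2$. For $v\in\mathbb Z_q^3$, define
$$\kappa(v)=\frac1J\Big[1-\frac{1-1/J}{3}\sum_{l=1}^3\cos\frac{2\pi v_l}q\Big].$$

**Lemma A.1.** *We have $\sum_v\kappa(v)=1$, $\kappa(v)\ge\kappa(0)=1/t$, and $J^{-1}\sum_v1/\kappa(v)\le7J$.*

*Proof.* The case $q=1$ is immediate, so let $q\ge2$. The cosines sum to zero over $v$ and are at most one, which gives the first two claims.

Choose representatives with $|v_l|\le q/2$. Since $1-\cos(2\pi v_l/q)\ge8v_l^2/q^2$ and $J\ge8$, we have $J\kappa(v)\ge\frac73\|v\|_\infty^2/q^2$. At most $26k^2$ points have $\|v\|_\infty=k\ge1$. Hence
$$\sum_v\frac1{J\kappa(v)}\le J+\frac q2\cdot26\cdot\frac{3q^2}7\le7J.\qquad∎$$

Let $d'=\lfloor d/7\rfloor$ and $N'=N-3$. We use $N'$ *lottery templates*. Each has internal states $(c,v)\in[d']\times\mathbb Z_q^3$ and exits $(j,i,\varsigma)\in\mathbb Z_q^3\times[b]\times\{\pm1\}$. Under either action, the exit law in group $g$ is
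$$p(j,i,\varsigma\mid c,v)=\frac{\kappa(v-j)+\varsigma\,\epsilon\,\theta_{g,c,j,i}}{2b}.\tag{A.1}$$
Here the $\theta_{g,c,j,i}$ are unknown signs, and $\epsilon\le1/(50t)$ is chosen below. By Lemma A.1, this is a probability distribution.

Expanding the cosines of differences shows that (A.1) is linear in
$$\phi(c,v)=e_c\otimes\big(1,\ (\cos(2\pi v_l/q),\sin(2\pi v_l/q))_{l\le3}\big)\in\mathbb R^{7d'}.$$
We have $\|\phi\|_2=2$. Each coordinate of $\mu_g$ has $\ell_1$ norm at most one over the exits, so $\|\sum_z\mu_g(z)F(z)\|_2\le\sqrt d$ whenever $\|F\|_\infty\le1$.

The other three templates are deterministic, with one-hot features. A *fork* has two exits, selected by the action. A *relay* has one exit. The *goal* is absorbing and pays $B/H$ per step. All other rewards are zero.

### A.2 The MDP

Every state forms its own subMDP. An episode begins with a uniform *context* $(n,c,v)\in[N']\times[d']\times\mathbb Z_q^3$, and each context has its own part of the state space.

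A binary tree of forks of depth $b$ lets the agent choose $y\in\{\pm1\}^b$. A lottery state associated with $y$ is mapped to the internal state $(c,v)$ of template $n$. Its exits are $2Jb$ private relay states. The relays labelled $(v,i,y_i)$, $i\in[b]$, lead to the goal, and we call this a *win*. The other relays lead to the next round. After round $t$, they lead to a cycle of two relays.

- **Homogeneous case.** Set $q=\lfloor(H/8)^{1/6}\rfloor$. The agent chooses $y$ once, and each leaf begins its own chain of $t$ rounds. A round consists of a lottery step and a relay step.
- **Inhomogeneous case.** Set $q=\lfloor(H/(4b+8))^{1/6}\rfloor$. Each round begins with a new tree and so lasts $b+2$ steps. Before round one, the agent passes through $o$ relays. The offset $o$ is independent and uniform on $\{0,\dots,b+1\}$, is determined by the initial state, and is counted as part of the context.

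In both cases $q\ge1$ and all rounds end by step $H/2$. We have $t\asymp H$ in the first case and $t\asymp H/b$ in the second. The sizes satisfy
$$S\le N'd'J\big(b+2+t2^b(2+2Jb)\big)+3\le dNH^32^b,\qquad M\le(d'+2b)J\le(d+2b)\sqrt H.$$

### A.3 The regret

*Proof of Theorem 1.* Draw all signs independently and uniformly.

**From regret to sign errors.** By (A.1), the probability of winning a round with choice $y$ is
$$p(y)=p^*-\frac\epsilon b\,\#\{i:y_i\ne\theta_{g,c,v,i}\},\qquad p^*=\frac1{2t}+\frac\epsilon2\le\frac3{4t}.$$
Under every policy, each round is therefore reached with probability at least $1/4$.

Fix a context, and let $G_r\ge B/2$ be the return after a win in round $r$. It is nonincreasing in $r$. Put $U_{t+1}=0$ and $U_r=p^*G_r+(1-p^*)U_{r+1}$. Choosing the correct signs earns $U_1$. Moreover, $U_{r+1}\le tp^*G_r\le\frac34G_r$, so
$$U_r-p(y)G_r-(1-p(y))U_{r+1}=(p^*-p(y))(G_r-U_{r+1})\ge\frac B8\,(p^*-p(y)).$$
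Let $E_{k,r,i}$ be the event that episode $k$ reaches round $r$ and the $i$-th sign used there is wrong. Multiplying by the indicator of reaching round $r$, taking expectations and telescoping gives
$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{B\epsilon}{8b}\sum_{k,r,i}\Pr(E_{k,r,i}).\tag{A.2}$$

**The information about one sign.** Given the context, neither the times of the lotteries nor their exit laws depend on the actions. We may thus draw the context and all $t$ labels of every episode in advance. The interaction is a function of these draws and the agent's random seed, and this function does not depend on $\theta$.

Fix $(k,r,i)$ and condition on the context of episode $k$. This identifies the sign $\theta_{g,c,v,i}$ appearing in $E_{k,r,i}$. Condition also on all other signs, and let $P_+$ and $P_-$ be the laws of the draws and the seed under its two values.

Consider a label drawn in group $g$ from the internal state $(c,v')$, and write $\kappa=\kappa(v'-v)$. Flipping the sign swaps two probabilities, so this label contributes KL divergence
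$$\frac\epsilon b\log\frac{\kappa+\epsilon}{\kappa-\epsilon}\le\frac{4\epsilon^2}{b\kappa}.$$
No other label contributes. In particular, episode $k$ contributes at most $4t^2\epsilon^2$.

In any other episode, $v'$ is uniform and independent of the rest of the context. The expected number of draws with indices $(g,c)$ is at most
$$\rho=\frac t{N'd'}\quad\text{(homogeneous)},\qquad \rho=\frac1{N'd'(b+2)}\quad\text{(inhomogeneous)}.$$
The second bound holds because a given step is a lottery step for at most one offset. Lemma A.1 now gives
$$\mathrm{KL}(P_+\|P_-)\le\frac{28K\rho J\epsilon^2}b+4t^2\epsilon^2.$$

**Conclusion.** Choose $\epsilon=\frac1{50}\min\{1/t,\sqrt{b/(K\rho J)}\}$. The divergence is then below $1/32$, so Pinsker's inequality bounds the total variation distance by $1/8$. Hence
$$P_+(\text{reach }r,\ y_i=-1)+P_-(\text{reach }r,\ y_i=+1)\ge P_+(\text{reach }r)-\tfrac18\ge\tfrac18.$$
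Thus $\Pr(E_{k,r,i})\ge1/16$, and (A.2) yields
$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{BKt\epsilon}{128}=\frac B{6400}\min\Big\{K,\sqrt{Kbt^{3/2}/\rho}\Big\}.$$
In both cases $bt^{3/2}/\rho\asymp\Gamma(b)$. Some fixed choice of signs attains at least this average. ∎

## Appendix B. Proof of Theorem 2

We first prove Lemma 1 and construct the pilot. We then analyze one completed phase, so that $2m\le K$. Throughout, $B=1$.

### B.1 The variance inequality

*Proof of Lemma 1.* Fix a group and omit its index. For vectors $y_z$ with sum $y$, Cauchy–Schwarz gives $(\phi_x^\top y)^2\le\sum_z(\phi_x^\top y_z)^2/w_x(z)$ and $\|y\|^2\le M\sum_z\|y_z\|^2$. Hence $y^\top\Lambda y\le\sum_zy_z^\top\Lambda_zy_z$. For any vector $a$, it follows that
$$\sum_za^\top\Lambda_z^{-1}a=\max_{(y_z)}\sum_z(2a^\top y_z-y_z^\top\Lambda_zy_z)\le\max_y(2a^\top y-y^\top\Lambda y)=a^\top\Lambda^{-1}a.$$
Thus $\sum_z\Lambda_z^{-1}\preceq\Lambda^{-1}$. Summing over the points of the group gives
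$$\sum_x\xi(x)\chi(x)\le\frac d2+\frac12\sum_z\mathrm{tr}(\Lambda\Lambda_z^{-1})\le d,$$
which proves the second claim.

For the first claim, Cauchy–Schwarz gives $(\phi_x^\top\Lambda_z^{-1}\phi_x)^2\le\ell(x)\,\phi_x^\top\Lambda_z^{-1}\Lambda\Lambda_z^{-1}\phi_x$. Applying it once more over $z$, and using $|u_x|\le1$, we get
$$v(x)^2\le\Big(\sum_zw_x(z)u_x(z)^4\Big)\sum_z\frac{(\phi_x^\top\Lambda_z^{-1}\phi_x)^2}{w_x(z)}\le\sigma_x^2\,\ell(x)\big(2\chi(x)-\ell(x)\big)\le\sigma_x^2\chi(x)^2.\qquad∎$$

### B.2 The pilot

Let $P_{\mu'}^\pi$ denote the law of an episode under policy $\pi$ and parameter $\mu'$.

**Lemma B.1.** *For any nonempty set $\Pi$ of deterministic Markov policies, there is a procedure that plays $m$ policies from $\Pi$ and returns $\tilde\mu\in\Theta$ such that, with probability at least $1-2K^{-2}$,*
$$\max_{\pi\in\Pi}\mathrm{Hel}(P_\mu^\pi,P_{\tilde\mu}^\pi)=O^*(m^{-1/2}).$$

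*Proof.* Put $\zeta=1/(dMHm)$, $\mathcal N=(1+1/\zeta)^{DM}$ and $\beta=4+2\log(\mathcal NK^2)=O^*(1)$. Let $\mathcal L_k$ be the log-likelihood of the labels in the first $k-1$ episodes. Starting from $\Theta_0=\Theta$, set
$$\Theta_k=\{\mu'\in\Theta_{k-1}:\mathcal L_k(\mu')\ge\max_\Theta\mathcal L_k-\beta\},\qquad \varrho_k=\max_{\pi\in\Pi,\ \mu',\mu''\in\Theta_k}\mathrm{Hel}(P_{\mu'}^\pi,P_{\mu''}^\pi).$$
In episode $k$, play a maximizing policy $\pi_k$. Return any element of $\Theta_m$. If some $\Theta_k$ is empty, proceed arbitrarily.

**Step 1: past errors.** Approximate $\mu'\in\Theta$, with label laws $p'_x$, by a point $\mu^\circ$ of the grid of mesh $\zeta$. Then $\bar p_x(z)=\phi_x^\top\mu^\circ_{g(x)}(z)+d\zeta$ lies between $p'_x(z)$ and $p'_x(z)+2d\zeta$. Therefore
$$\mathbb E_{z\sim p_x}\sqrt{\bar p_x(z)/p_x(z)}\le1+Md\zeta-\tfrac12\mathrm{Hel}^2(p_x,\bar p_x).$$
The product over observed transitions of $\sqrt{\bar p_x(z)/p_x(z)}\exp(\frac12\mathrm{Hel}^2(p_x,\bar p_x)-Md\zeta)$ is thus a nonnegative supermartingale.

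Apply Ville's inequality and a union bound over the $\mathcal N$ grid points, and use $\mathrm{Hel}^2(p_x,p'_x)\le2\mathrm{Hel}^2(p_x,\bar p_x)+4Md\zeta$. With probability at least $1-K^{-2}$, for all $k\le m$ and $\mu'\in\Theta$,
$$\sum_{j<k}\sum_h\mathrm{Hel}^2(p_{x_{j,h}},p'_{x_{j,h}})\le2\big(\mathcal L_k(\mu)-\mathcal L_k(\mu')\big)+2\beta.$$
On this event, $\mu\in\Theta_k$ for all $k$, and the left side is at most $4\beta$ for every $\mu'\in\Theta_k$.

**Step 2: current errors.** Of the two parameters attaining $\varrho_k$, let $\mu^k$ be one whose episode law under $\pi_k$ is at distance at least $\varrho_k/2$ from the true law. Define
$$X_k=\sum_h\mathrm{Hel}^2(p_{x_{k,h}},p^k_{x_{k,h}})\in[0,2H],$$
with $X_k=0$ if $\Theta_k$ is empty. We show that $\sum_kX_k=O^*(1)$ on the event of Step 1. The argument uses uncertainty-dependent weights, similar to those of Zhou and Gu (2022).

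Fix a step $h$, a template and a label $z$. Consider only the episodes that are in this template at step $h$. Write $\phi_j$ for their features, $p_j$ for their true probabilities of $z$, and $\vartheta_k=\mu^k_g(z)-\mu_g(z)\in[-1,1]^d$. With $0/0=0$, put
$$\Psi_j(\vartheta)=\frac{(\phi_j^\top\vartheta)^2}{p_j+|\phi_j^\top\vartheta|}.$$
For $p,p'\ge0$, the quantity $(\sqrt p+\sqrt{p'})^2$ lies between $\frac12$ and $4$ times $p+|p'-p|$. The corresponding Hellinger summand therefore lies between $\Psi_j/4$ and $2\Psi_j$. In particular, $\sum_{j<k}\Psi_j(\vartheta_k)\le16\beta$.

Define recursively
$$\Sigma_1=I,\qquad e_j=\|\phi_j\|_{\Sigma_j^{-1}},\qquad \Sigma_{j+1}=\Sigma_j+\frac{\phi_j\phi_j^\top}{p_j+e_j+1/m},$$
where $\|y\|_\Sigma^2=y^\top\Sigma y$. Let $r=\max\{1,\|\vartheta_k\|_{\Sigma_k}\}$. For $j\le k$ we have $|\phi_j^\top\vartheta_k|\le re_j$, so
$$\|\vartheta_k\|_{\Sigma_k}^2\le d+r\sum_{j<k}\Psi_j(\vartheta_k)\le d+16\beta r.$$
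Thus $r\le r_0:=d+16\beta$.

Put $a_k=e_k^2/(p_k+e_k+1/m)$. Distinguishing whether $p_k+e_k\ge1/m$, we obtain
$$\Psi_k(\vartheta_k)\le\min\Big\{1,\frac{r_0^2e_k^2}{p_k+e_k}\Big\}\le r_0^2\Big(2\min\{1,a_k\}+\frac1m\Big).$$
Since $\det\Sigma_{k+1}=(1+a_k)\det\Sigma_k$ and every $\Sigma_k$ has trace at most $d(1+m^2)$, we have $\sum_k\min\{1,a_k\}\le2d\log(1+m^2)$. Summing over steps, templates and labels proves the claim.

**Step 3: the diameter.** Let $\mathbb E_k$ denote expectation given the first $k-1$ episodes. Changing the model from $\mu^k$ to $\mu$ one step at a time, the triangle inequality gives
$$\frac{\varrho_k}2\le\sum_h\sqrt{\mathbb E_k\mathrm{Hel}^2(p_{x_{k,h}},p^k_{x_{k,h}})}\le\sqrt{H\,\mathbb E_kX_k}.$$
Also $\mathbb E_ke^{-X_k/(2H)}\le e^{-\mathbb E_kX_k/(4H)}$. By Markov's inequality, with probability at least $1-K^{-2}$,
$$\sum_k\mathbb E_kX_k\le2\sum_kX_k+8H\log K.$$
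Since $\varrho_k$ is nonincreasing, $m\varrho_m^2\le\sum_k\varrho_k^2=O^*(1)$. Both $\mu$ and $\tilde\mu$ lie in $\Theta_m$, which completes the proof. ∎

### B.3 One phase

Choose $C_1$ so that the bound in Lemma B.1 is at most $\alpha$. Take $C_0$ large enough that $\alpha\le1/(28H)$. Suppose that $\Pi$ contains an optimal policy at the start of the phase, and condition on a successful pilot.

Then $|\tilde V^\pi-V^\pi|\le\alpha$ on $\Pi$. After step 1 of the algorithm, $\Pi$ still contains an optimal policy and all its members are $4\alpha$-optimal. From now on, $\pi$ ranges over this set.

Put $\eta_x=\mathrm{Hel}(p_x,\tilde p_x)$ and $\delta_x=\langle p_x-\tilde p_x,u_x\rangle$. Lemma C.1 gives, for every $h$,
$$\mathbb E^\pi\eta_{x_h}^2\le4\alpha^2,\qquad \tilde{\mathbb E}^\pi\eta_{x_h}^2\le4\alpha^2.\tag{B.1}$$

**Lemma B.2** (Reference function). *For every $\pi\in\Pi$,*
$$\sum_x\nu^\pi(x)\sigma_x^2\le2,\qquad \Big|V^\pi-\tilde V^\pi-\sum_x\nu^\pi(x)\delta_x\Big|\le16H\alpha^{3/2}.$$

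*Proof.* The quantity $\mathbb E^\pi(V_h^*-V_h^\pi)(s_h)$ is the expected sum of the nonnegative optimality gaps from step $h$ onward, so it is at most $4\alpha$. Under $\tilde{\mathbb E}^\pi$ it is therefore at most $5\alpha$. Lemma C.1, applied to the remaining trajectory given $s_h$, gives $\tilde{\mathbb E}^\pi|V_h^\pi-\tilde V_h^\pi|(s_h)\le2\alpha$. Since $V^*$ is a candidate for $W$,
$$\tilde{\mathbb E}^\pi\sum_h|W_h-\tilde V_h^\pi|(s_h)\le7H\alpha,\qquad \tilde{\mathbb E}^\pi\sum_h|W_h-V_h^\pi|(s_h)\le9H\alpha.$$

By the law of total variance in the pilot model, the expected one-step variances of $\tilde V_{h+1}^\pi$ sum to at most $1/4$. Since $\sigma_x^2\le1/H+\mathrm{Var}_{\tilde p_x}(W_{h+1}(f(s,\cdot)))$, we get
$$\sum_x\nu^\pi(x)\sigma_x^2\le1+\tfrac12+14H\alpha\le2.$$

For the second claim, use the simulation identity
$$V^\pi-\tilde V^\pi=\sum_x\nu^\pi(x)\langle p_x-\tilde p_x,V_{h+1}^\pi(f(s,\cdot))\rangle.$$
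Let $F_x=(V_{h+1}^\pi-W_{h+1})(f(s,\cdot))$. Expanding $p-\tilde p=2\sqrt{\tilde p}(\sqrt p-\sqrt{\tilde p})+(\sqrt p-\sqrt{\tilde p})^2$ gives
$$|\langle p_x-\tilde p_x,F_x\rangle|\le2\eta_x\sqrt{\langle\tilde p_x,F_x^2\rangle}+\eta_x^2.$$
By Cauchy–Schwarz and (B.1), the sum against $\nu^\pi$ is at most $2\sqrt{4H\alpha^2\cdot9H\alpha}+4H\alpha^2\le16H\alpha^{3/2}$. ∎

**Lemma B.3** (Design). *A pair $(\gamma,\omega)$ satisfying (1) exists. For every $\pi\in\Pi$,*
$$\sum_{x\text{ regular}}\nu^\pi(x)\chi(x)\le D,\qquad \sum_{x\text{ irregular}}\nu^\pi(x)|\delta_x|=O^*(m^{-7/12}).$$

*Proof.* Because of the regularizers, $\ell$ and $\chi$ are continuous in $(\gamma,\omega)$. Map $(\gamma,\omega)$ to the set of pairs $(\gamma',\omega')$ in which $\omega'=R/\max\{R,\ell\}$ and $\gamma'$ maximizes $\sum_x\nu^{\gamma'}(x)\omega(x)\chi(x)$.

This correspondence has a compact convex domain, nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point. There the maximum equals $\sum_x\xi(x)\chi(x)$, which is at most $D$ by Lemma 1. This proves (1).

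Regular points have $\omega=1$, which gives the first bound. Irregular points have $\omega\chi\ge R/2$, so their total $\nu^\pi$-mass is at most $2D/R$. Since $|\delta_x|\le2\eta_x$, the second sum is at most $2\sqrt{2D/R}\sqrt{4H\alpha^2}=O^*(m^{-7/12})$. ∎

Below, $\mathbb E$ and $\tilde{\mathbb E}$ refer to one episode with a policy drawn from $\gamma$. By convexity of $\mathrm{Hel}^2$, these two laws are within Hellinger distance $\alpha$, and (B.1) holds for them as well.

**Lemma B.4** (Mean and variance). *For regular $x$,*
$$|Y_x|=O^*(R),\qquad \mathbb EY_x=\delta_x+O^*(R/m),\qquad \mathbb EY_x^2\le2v(x)+O^*(m^{-1/6}).$$
*In the inhomogeneous case, every set $\mathcal T$ of regular points at distinct steps satisfies*
$$\mathbb E\Big(\sum_{x\in\mathcal T}Y_x\Big)^2\le2\sum_{x\in\mathcal T}v(x)+O^*(m^{-1/6}).$$

*Proof.* We have $\Lambda_{g,z}\succeq\Lambda_g$, $w_{x'}(z)\ge1/(HM)$ and $\omega(x')\sqrt{\ell(x')}\le\sqrt R$. Hence $|c_x|\le HMR$, which proves the first claim.

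For the mean, $\mathbb EY_x=\mathbb EF$, where $F=\sum_h\langle p_{x_h}-\tilde p_{x_h},c_x(x_h,\cdot)\rangle$. Since $|F|\le2HMR\sum_h\eta_{x_h}$, its second moment under either law is $O^*(R^2/m)$ by (B.1). Lemma C.1 gives $\mathbb EF-\tilde{\mathbb E}F=O^*(R/m)$.

With $\vartheta_z=\mu_g(z)-\tilde\mu_g(z)$, linearity gives
$$\tilde{\mathbb E}F=\sum_zu_x(z)\,\phi_x^\top\Lambda_{g,z}^{-1}\Big(\Lambda_{g,z}-\frac{MI}{m^2}\Big)\vartheta_z=\delta_x+O^*(\sqrt R/m),$$
where we used $|\phi_x^\top\Lambda_{g,z}^{-1}\vartheta_z|\le m\sqrt{Rd}$.

Under the pilot law, the summands of $Y_x$ are martingale differences. Using $\tilde p_{x'}\le2w_{x'}$ and $\omega^2\le\omega$, we get
$$\tilde{\mathbb E}Y_x^2\le2\sum_{x',z}\nu^\gamma(x')w_{x'}(z)c_x(x',z)^2\le2v(x).$$
In the inhomogeneous case, $Y_x$ involves only the step of $x$. The variables $Y_x$, $x\in\mathcal T$, are therefore orthogonal under the pilot law. Passing to the true law changes each second moment by at most $O^*(R^2\alpha)=O^*(m^{-1/6})$. ∎

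**Lemma B.5** (Uniform evaluation). *With probability at least $1-2K^{-2}$,*
$$\max_{\pi\in\Pi}|\hat V^\pi-V^\pi|\le C\sqrt{\Gamma(\lambda)\iota/m}+O^*(m^{-7/12}).$$

*Proof.* Let $e(x)=\bar Y_x-\mathbb EY_x$. By Lemmas B.2–B.4, it suffices to bound $\sum_{x\text{ regular}}\nu^\pi(x)e(x)$.

Every trajectory is at most $A^H$ times as likely under $\pi$ as under uniformly random actions. Hence $\sum_x\max_\pi\nu^\pi(x)\le H\min\{SA,A^H\}$. Lemma C.2 therefore applies to any fixed set $\mathcal Y$ of regular points with $L\le C\lambda\iota$.

By Lemmas 1 and B.3 and Cauchy–Schwarz, $\sum_{x\in\mathcal Y}\nu^\pi(x)\sqrt{v(x)}\le\sqrt{D\sum_{x\in\mathcal Y}\nu^\pi(x)\sigma_x}$. We obtain, simultaneously for all $\pi$,
$$\sum_{x\in\mathcal Y}\nu^\pi(x)|e(x)|\le C\sqrt{\frac{\lambda\iota D}m\sum_{x\in\mathcal Y}\nu^\pi(x)\sigma_x}+O^*(m^{-7/12}).\tag{B.2}$$

**Case 1: homogeneous transitions.** Let $\mathcal Y$ contain all regular points. Lemma B.2 gives $\sum_x\nu^\pi(x)\sigma_x\le\sqrt{2H}$. Since $\lambda D\sqrt H=\Gamma(\lambda)$, the claim follows.

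**Case 2: inhomogeneous transitions.** Put $\sigma_0=\sqrt{\lambda/H}$, and let $\mathcal Y$ contain the regular points with $\sigma_x>\sigma_0$. Lemma B.2 gives $\sum_{x\in\mathcal Y}\nu^\pi(x)\sigma_x\le2/\sigma_0$. Since $\lambda D/\sigma_0=\Gamma(\lambda)$, (B.2) bounds their contribution as required.

For the other regular points, we apply concentration to whole trajectories. For $\tau=(x_1,\dots,x_H)$, let $\mathcal T(\tau)$ be its regular points with $\sigma_x\le\sigma_0$, and put $e(\tau)=\sum_{x\in\mathcal T(\tau)}e(x)$. The remaining contribution equals $\sum_\tau\tilde P^\pi(\tau)e(\tau)$.

Since $\sum_\tau\max_\pi\tilde P^\pi(\tau)\le A^H$, Lemma C.2 applies with $L\le CH\iota$. By Lemma B.4, the absolute value of this contribution is at most
$$C\sqrt{\frac{H\iota}m}\ \tilde{\mathbb E}^\pi\sqrt{\sum_{x\in\mathcal T(\tau)}v(x)}+O^*(m^{-7/12})\le C\sqrt{\frac{H\iota\sigma_0D}m}+O^*(m^{-7/12}).$$
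The last step uses Jensen's inequality and Lemmas 1 and B.3. Finally, $H\sigma_0D=\Gamma(\lambda)$. ∎

*Proof of Theorem 2.* Choose $C_0$ so large that the remainder in Lemma B.5 is at most $m^{-1/2}$ for all $m\ge m_0$. Choose $C_2$ so that the whole bound is at most $\varepsilon_m$.

By induction, each completed phase retains an optimal policy and leaves only $4\varepsilon_m$-optimal policies, except with probability $4K^{-2}$. There are at most $\log_2K$ completed phases, so failures contribute $O(1)$ to the expected regret.

The first phase costs at most $2m_0$. Every later phase that begins has $m\le K$ and costs at most $8m\varepsilon_{m/2}$. The geometric sum of these costs is $O(\sqrt{\Gamma(\lambda)K\iota})$. Rescaling by $B$ proves the theorem. ∎

## Appendix C. Technical Lemmas

**Lemma C.1** (Standard Hellinger inequalities). *Let $\mathrm{Hel}(P,Q)\le\alpha$. Then $\|P-Q\|_1\le2\alpha$, and every function $F$ satisfies*
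$$|\mathbb E_PF-\mathbb E_QF|\le\alpha\sqrt{2\mathbb E_PF^2+2\mathbb E_QF^2}.$$
*For any random variables $X,Y$, the expectation of $\mathrm{Hel}^2(P_{Y|X},Q_{Y|X})$ under either law is at most $4\alpha^2$.*

*Proof.* The first two claims follow from $P-Q=(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)$ and Cauchy–Schwarz. For the last, the square root of the expectation under $P$ is $\mathrm{Hel}(P_XP_{Y|X},P_XQ_{Y|X})$. By the triangle inequality and data processing, this is at most $\mathrm{Hel}(P_{XY},Q_{XY})+\mathrm{Hel}(Q_X,P_X)\le2\alpha$. The argument for $Q$ is symmetric. ∎

**Lemma C.2** (Concentration for dominated measures). *For each $i$ in a finite set, let $e_i$ be the mean of $m$ i.i.d. centered variables, bounded in absolute value by $b$ and with variance at most $s_i^2$. Let $\mathcal V$ be a family of nonnegative measures with $\sum_i\sup_{\nu\in\mathcal V}\nu(i)\le Z$, where $Z\ge1$. Put $L=\log(2ZmK^2)$. With probability at least $1-K^{-2}$, every $\nu\in\mathcal V$ satisfies*
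$$\sum_i\nu(i)|e_i|\le\sum_i\nu(i)\Big(s_i\sqrt{\frac{2L}m}+\frac{bL}m\Big)+\frac bm.$$

*Proof.* By Bernstein's inequality, $|e_i|$ exceeds the expression in parentheses with probability at most $1/(ZmK^2)$. By Markov's inequality, with probability at least $1-K^{-2}$, the sum of $\sup_\nu\nu(i)$ over these exceptional indices is at most $1/m$. They contribute at most $b/m$. ∎
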